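\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Expec}{\mathsf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\newcommand{\msP}{\mathsf{P}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\Sm}[1]{\sum\nolimits^{(#1)}}

\begin{document}

\title[Everywhere convergence in LLS analysis]
{Everywhere Convergence of Estimators in LLS Analysis:
Rank Four and the Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much information is needed, in the worst case, for a
posterior mean in a linear latent structure model of finite rank to
converge almost surely at every point of the phase space.
With the uniform prior, pairwise orthogonality suffices in rank at most
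three. In every finite rank it suffices that the Hellinger sums grow
uniformly faster than $\log\log n$.
Neither statement can be improved by another choice of prior.
For every prior on a truncated circular cone of dimension at least three
and every constant $C$, we construct a model with Hellinger sums at least
$C|g'-g''|^2\log\log n$ in which, at some boundary point, the posterior
mean converges to the true value with probability zero.
\end{abstract}

\maketitle

\section{Introduction}

In linear latent structure (LLS) analysis an individual is represented by
a point $g$ of a convex body $Q$, the phase space. The individual answers
a sequence of categorical questions independently, and the probability of
each answer is an affine function of $g$. The number $K=\dim Q+1$ is the
rank of the model. A mixing distribution $\mu$ on $Q$ serves as a prior,
and after $n$ answers $g$ is estimated by the posterior mean $e_n$.

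\citet{KYA} showed that $e_n\to g$ almost surely, for every $\mu$ and
$\mu$-almost every $g$, exactly when the distributions of answers of
different individuals are pairwise orthogonal. An equivalent condition is
that the Hellinger sums $H_n(g',g'')$ tend to infinity, however slowly,
for all $g'\ne g''$. In their section 6.1 they ask whether the exceptional
null set in their separation lemma is a real feature of the problem.
For the mere separation of the distributions it is not, for standard
reasons (see section \ref{subsec:AllOrAlmostAll}). The question remains
for the estimator itself. Can a well-chosen $\mu$ make $e_n$ converge for
\emph{every} individual, whenever the distributions are pairwise
orthogonal?

We show that the answer changes at rank four. For $K\le3$ the uniform
distribution always works. For $K\ge4$ there are bodies, such as a
circular cone, on which no $\mu$ works for all orthogonal models.
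We also find the condition that has to replace orthogonality.
Consider the models with $H_n(g',g'')\ge\lambda_n|g'-g''|^2$ for large
$n$, where $\lambda_n\uparrow\infty$ and $\lambda_n=o(n)$. The cone
carries a prior that works in all these models if and only if
$\lambda_n/\log\log n\to\infty$.

The main step is a dichotomy for an arbitrary measure on the cone
(lemma \ref{lm:Trap}). If the mass near some generator of the cone is
unevenly spread, or decays too fast, one block of questions pushes the
posterior along that generator, away from the truth. Otherwise the measure
satisfies a doubling inequality near a whole arc of generators. In that
case a fluctuation of the size given by the law of the iterated logarithm
moves the posterior from the vertex to a neighboring generator.

The almost-everywhere statement is a theorem of the type proved by
\citet{Doob}. The best known examples of nonempty exceptional sets have
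infinite-dimensional parameters \citep{F63,F65,DF}; in the finite
multinomial model every prior of full support is consistent everywhere
\citep{F63}. Sufficient conditions for consistency at a given point go
back to \citet{Schwartz}; see \citet{GV} and \citet{CR} for non-identically
distributed observations. When $Q$ is a simplex, LLS models are the
admixture models of genetics. For these, \citet{PR} and \citet{Heinzel}
study maximum likelihood under linearly growing information, the latter
including boundary points.

The closest results under minimal information concern regression.
Least squares is strongly consistent in every dimension as soon as the
smallest eigenvalue of the information matrix diverges \citep{AT,LRW};
see \citet{CHY} for generalized linear models. With Gaussian errors this
estimator is the posterior mean for the flat prior on the whole space.
Our theorem shows that for LLS models on a cone no prior has the
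corresponding property.

Several ingredients are borrowed. The geometric fact behind the example is
that a linear projection restricted to a convex body need not be open;
\citet{Weis} relates the same fact to discontinuities of maximum-entropy
inference. Category arguments in Bayesian consistency go back to
\citet{F65}. The upper bounds use the method of mixtures \citep{Robbins}
and a maximal inequality of the kind developed by \citet{Pollard}.

Section \ref{sec:Preliminaries} lists the known facts that we use, and
section \ref{sec:Problem} gives the definitions. Section \ref{sec:Main}
states the results and derives them from three lemmas, which are proved in
section \ref{sec:Lemmas}. The last section discusses their scope.

\section{Preliminaries}
\label{sec:Preliminaries}

\subsection{Basic notions and notation}

A \emph{body} is a compact convex subset of $\mbR^d$ with nonempty
interior. All measures on a body are Borel probability measures.
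The \emph{uniform} measure is normalized Lebesgue measure.
Neighborhoods are taken relative to the body, and $|\cdot|$ is the
Euclidean norm. The only measure on a body whose barycenter is an extreme
point is the point mass at that point.

For probability vectors $p,q$ put $H(p,q)=\sum_l(\sqrt{p_l}-\sqrt{q_l})^2$.
This function is jointly convex and at most $2$, and $\sqrt H$ is a metric.
Omitting terms with zero denominator, here and below, one has
\begin{equation}
\label{eq:Hell}
\begin{gathered}
\sum_l\sqrt{p_lq_l}=1-\tfrac12H(p,q),\\
\sum_l\frac{2p_l^2}{p_l+q_l}
=1+\frac12\sum_l\frac{(p_l-q_l)^2}{p_l+q_l}\le1+H(p,q).
\end{gathered}
\end{equation}

\subsection{Log-concave densities}

If $f$ is a log-concave probability density on $\mbR^d$ with barycenter
$\bar h$, then \citep{Fradelizi}
\begin{equation}
\label{eq:Fradelizi}
f(\bar h)\ge e^{-d}\sup f.
\end{equation}

\subsection{Sums of independent variables}
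\label{subsec:Sums}

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs and
$Z=m^{-1/2}\sum_{j\le m}\varepsilon_j$. Then
$\msP(|Z|>u)\le2e^{-u^2/2}$ (Hoeffding). The probability that $Z$ lies in
an interval differs from the standard normal probability by $O(m^{-1/2})$,
uniformly over intervals (Berry--Esseen).

The next two facts can be found in \citet{LT} and \citet{Pollard}.
Let $f_1,\dots,f_N$ be independent bounded random continuous functions on
a compact interval, independent of the signs. Symmetrization and L\'evy's
inequality give
\begin{equation}
\label{eq:Symm}
\Expec\max_{n\le N}\sup_s\Big|\sum_{j\le n}(f_j(s)-\Expec f_j(s))\Big|^4
\le32\Expec\sup_s\Big|\sum_{j\le N}\varepsilon_jf_j(s)\Big|^4 .
\end{equation}
Let $T\subset\mbR^N$ lie in the ball of radius $R$ about the origin, and
suppose that for $0<\theta\le1$ it can be covered by $\nu(\theta)$ sets of
diameter at most $\theta R$. Dudley's inequality states that, with an
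absolute constant $C$,
\begin{equation}
\label{eq:Dudley}
\Big(\Expec\sup_{a\in T}\Big|\sum_j\varepsilon_ja_j\Big|^4\Big)^{1/4}
\le CR\Big(1+\int_0^1\sqrt{\log\nu(\theta)}\,d\theta\Big).
\end{equation}

\section{The problem}
\label{sec:Problem}

Let $Q\subset\mbR^d$ be a body and $K=d+1$. An \emph{item} is a finite
family of affine functions on $\mbR^d$ that sum to $1$ and are nonnegative
on $Q$. It is \emph{binary} if it consists of two functions, and
\emph{positive} if its functions are strictly positive on $Q$.
A \emph{model over $Q$} is a sequence of items $(\beta_{jl})_l$,
$j=1,2,\dots$, such that
\begin{equation}
\label{eq:PhaseSpace}
Q=\{h\in\mbR^d\mid\beta_{jl}(h)\ge0\text{ for all }j,l\}.
\end{equation}
Under $\msP_g$, $g\in Q$, the answers $X_1,X_2,\dots$ are independent and
$\msP_g(X_j=l)=\beta_{jl}(g)$. The Hellinger sums are
\[
H_n(g',g'')=\sum_{j\le n}\sum_l
\Big(\sqrt{\beta_{jl}(g')}-\sqrt{\beta_{jl}(g'')}\Big)^2 .
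\]

We call a model \emph{orthogonal} if $H_n(g',g'')\to\infty$ whenever
$g'\ne g''$. In affine coordinates, these are the models of rank $K$ that
satisfy the nine equivalent conditions of \citet{KYA}, one of which is
pairwise orthogonality of the measures $\msP_g$. Our proofs use only the
definition just given. Requirement (\ref{eq:PhaseSpace}) is included to
match their setting; the upper bounds below do not need it.

A \emph{gauge} is a positive nondecreasing sequence $\lambda$ with
$\lambda_n\to\infty$ and $\lambda_n=o(n)$. A model \emph{has strength
$\lambda$} if, for all large $n$,
\[
H_n(g',g'')\ge\lambda_n|g'-g''|^2\qquad\text{for all }g',g''\in Q.
\]
Such a model is orthogonal.

For a measure $\mu$ on $Q$, the posterior and the posterior mean are
\[
\Pi_n(dh)\propto\prod_{j\le n}\beta_{jX_j}(h)\,\mu(dh),\qquad
e_n=e_n[\mu]=\int h\,\Pi_n(dh).
\]
They may be defined arbitrarily when the normalizing constant is zero.
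This never happens with positive items, and almost surely does not happen
when $\mu$ is uniform. We say that $\mu$ is \emph{everywhere consistent}
in a model if $\msP_g(e_n[\mu]\to g)=1$ for all $g\in Q$.

When the true point $g$ is fixed, we write
\[
\ell_n(h)=\sum_{j\le n}\log\frac{\beta_{jX_j}(h)}{\beta_{jX_j}(g)} .
\]
This function is concave on $Q$, and $\ell_n(g)=0$. For uniform $\mu$,
inequality (\ref{eq:Fradelizi}) gives
\begin{equation}
\label{eq:NearMax}
\ell_n(e_n)\ge\max_Q\ell_n-d\ge-d .
\end{equation}

Finally, we say that $Q$ has a \emph{round corner} if, after a
translation, $0$ is an extreme point of $Q$ and there are linear functions
$x,y,z$ and points $v(t)\in Q$, $0\le t\le1$, such that
\begin{equation}
\label{eq:Corner}
\begin{gathered}
x-2tz+t^2y\ge0\quad\text{on $Q$, for all }t\in\mbR,\\
(x,y,z)(v(t))=(t^2,1,t)\quad\text{for }0\le t\le1 .
\end{gathered}
\end{equation}
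For every $d\ge3$ the truncated circular cone
\[
\{h\in\mbR^d\mid(h_2^2+\dots+h_d^2)^{1/2}\le h_1\le1\}
\]
has a round corner. Indeed, take $x=h_1+h_2$, $y=h_1-h_2$, $z=h_3$ and
$v(t)=(\frac{t^2+1}2,\frac{t^2-1}2,t,0,\dots,0)$.

\section{Main theorem}
\label{sec:Main}

The theorem consists of four equivalent conditions. The first is
numerical. The second concerns the uniform measure. The third allows any
measure. The fourth allows a countable stock of measures, from which one
may choose after seeing the model, and asks only for convergence with
positive probability.

\begin{theorem}
\label{th:Main}
For an integer $K\ge2$ and a gauge $\lambda$, the following are
equivalent.
\begin{enumerate}
\item\label{c:num}
$K\le3$, or $\lambda_n/\log\log n\to\infty$.
\item\label{c:unif}
For every body $Q\subset\mbR^{K-1}$, the uniform measure is everywhere
consistent in all models over $Q$ of strength $\lambda$.
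\item\label{c:some}
Every body $Q\subset\mbR^{K-1}$ carries a measure that is everywhere
consistent in all models over $Q$ of strength $\lambda$.
\item\label{c:count}
Every body $Q\subset\mbR^{K-1}$ carries a countable family $\mcM$ of
measures such that, in each model over $Q$ of strength $\lambda$, some
$\mu\in\mcM$ satisfies $\msP_g(e_n[\mu]\to g)>0$ for all $g\in Q$.
\end{enumerate}
Moreover, for $K\le3$ the uniform measure is everywhere consistent in
every orthogonal model.
\end{theorem}

The implication (\ref{c:count})$\Rightarrow$(\ref{c:num}) comes from the
following construction.

\begin{theorem}
\label{th:Example}
Let $Q$ be a body with a round corner, $\mcM$ a nonempty countable family
of measures on $Q$, and $\lambda$ a gauge with
$\liminf\lambda_n/\log\log n<\infty$. Then there is a model over $Q$ of
strength $\lambda$, consisting of positive binary items, with the
following property. For every $\mu\in\mcM$ there are a point
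$g\in\partial Q$ and a neighborhood $U$ of $g$ such that, $\msP_g$-almost
surely,
\[
\liminf_n\Pi_n(U)=0\qquad\text{and}\qquad e_n[\mu]\not\to g .
\]
\end{theorem}

\begin{proof}[Proof of theorem \ref{th:Main}]
The last assertion is lemma \ref{lm:Planar}.

\medskip
(\ref{c:num})$\Rightarrow$(\ref{c:unif}).
For $K\le3$ use the last assertion. Otherwise, lemma \ref{lm:LIL} shows
that $\msP_g$-almost surely
$\lambda_n|e_n-g|^2\le\lceil60\log\log n\rceil$ for all large $n$.

\medskip
(\ref{c:unif})$\Rightarrow$(\ref{c:some})$\Rightarrow$(\ref{c:count}).
These are immediate.

\medskip
(\ref{c:count})$\Rightarrow$(\ref{c:num}).
If (\ref{c:num}) fails, apply theorem \ref{th:Example} to the circular
cone in $\mbR^{K-1}$.
\end{proof}

To prove theorem \ref{th:Example} we need some notation. Put
$\gamma=10^{-14}$ and $\rho=\max_{h\in Q}|h|$. For $0<\delta\le1/4$ and
$i=0,1$ let
\begin{equation}
\label{eq:U}
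B=\{h\in Q\mid|h|<2\delta\rho\},\qquad
U_i=\{h\in B\mid|y(h)/\delta-i|<\tfrac14\}.
\end{equation}
Thus $U_0$ is a neighborhood of $0$, and $U_1$ is a neighborhood of every
point $\delta v(t)$. Lemma \ref{lm:Trap} supplies lists of at most $N/4$
items that, with high probability, make the posterior odds of the correct
set $U_i$ against the other one at most $(\log N)^{-\gamma}$. We insert
these lists into a sequence of items of the required strength.

\begin{proof}[Proof of theorem \ref{th:Example}]
Choose $C>0$ and an infinite set $\mcN$ of integers such that
$\lambda_N\le C\log\log N$ for $N\in\mcN$. Put
$\delta=\min\{1/4,\ \gamma/(400d\rho^2C)\}$. For each $\mu\in\mcM$ take
the index $i$, the point $g$ and the set $\mcN_\mu\subseteq\mcN$ given by
lemma \ref{lm:Trap}, and let $U=U_i$.

\medskip
\emph{The model.}
The $k$th \emph{coordinate item} has probabilities
$\frac12(1\pm h_k/(2\rho))$. A \emph{round} consists of the $d$ coordinate
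items in order. Since $(\sqrt p-\sqrt q)^2\ge(p-q)^2/4$ on $[0,1]$, a round
adds at least $|g'-g''|^2/(32\rho^2)$ to the Hellinger sum.

Enumerate as $u_1,u_2,\dots$ the affine functions with rational
coefficients that map $Q$ into $(0,1)$. Every point outside $Q$ makes some
$u_j$ negative. So (\ref{eq:PhaseSpace}) will hold once all items
$(u_j,1-u_j)$ are included.

We proceed in stages $j=1,2,\dots$. Each stage is assigned to a measure
$\mu\in\mcM$, and each measure receives infinitely many stages. Suppose
that $T$ items precede stage $j$. Choose a large $N=N_j\in\mcN_\mu$, put
$R=\lceil32\rho^2C\log\log N\rceil$, and append in this order:
\begin{itemize}
\item[(a)] the item $(u_j,1-u_j)$;
\item[(b)] $R$ rounds;
\item[(c)] the list given by lemma \ref{lm:Trap} for $\mu$ and $N$;
\item[(d)] further rounds, until the total number of items is at least $N$.
\end{itemize}
We take $N$ so large that $T+2+dR\le N/4$, that
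$R\le33\rho^2C\log\log N$, and that the event of lemma \ref{lm:Trap} has
probability at least $1-2^{-j}$. We also require that, for all outcomes,
the likelihood of the first $T+1$ items varies over $Q$ by a factor of at
most $(\log N)^{\gamma/4}$. This is possible because those items are
positive. Note that part (d) contains at least one round.

\medskip
\emph{Its strength.}
If $n$ lies between the end of part (b) of stage $j$ and $N_j$, the first
$n$ items contain at least
$R\ge32\rho^2\lambda_{N_j}\ge32\rho^2\lambda_n$ complete rounds.
If $n$ lies between $N_j$ and the end of part (b) of stage $j+1$, at most
$N_j/2$ of the first $n$ items lie outside rounds. There are then at least
$n/(2d)-1$ complete rounds, which exceeds $32\rho^2\lambda_n$ for large
$n$. So the model has strength $\lambda$.

\medskip
\emph{The posterior.}
On $B$ the likelihood of a coordinate item varies by a factor of at most
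$(1+\delta)/(1-\delta)\le e^{3\delta}$. The likelihood of part (b)
therefore varies on $B$ by a factor of at most
$e^{3\delta dR}\le(\log N)^{\gamma/4}$. Altogether, the items preceding
part (c) change the odds of $U_i$ against $U_{1-i}$ by a factor of at most
$(\log N)^{\gamma/2}$.

Fix $\mu\in\mcM$. By lemma \ref{lm:Trap} and the Borel--Cantelli lemma,
$\msP_g$-almost surely every sufficiently late stage $j$ assigned to $\mu$
contains a time $n_j$ with
\begin{equation}
\label{eq:Escape}
\Pi_{n_j}(U)\le(\log N_j)^{-\gamma/2}\longrightarrow0 .
\end{equation}
If $i=1$, then $n_j$ is the end of part (c).

\medskip
\emph{The posterior mean.}
Suppose that (\ref{eq:Escape}) holds and $e_n\to g$. If $i=0$, then $g=0$
is an extreme point. Every weak limit point of $\Pi_n$ has barycenter $g$,
and hence is the point mass at $g$. This contradicts (\ref{eq:Escape}).

If $i=1$, then $n_j$ is followed by a round. Let $1\le k\le d$ and
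$n=n_j+k-1$. If item $n+1$ has outcome $\varepsilon=\pm1$, Bayes' formula
gives
\[
(e_{n+1}-e_n)_k
=\frac{\varepsilon\Var_{\Pi_n}(h_k)}{2\rho+\varepsilon(e_n)_k}.
\]
So the variance tends to zero, and $\int(h_k-g_k)^2\,\Pi_n(dh)\to0$.
Since $\Pi_{n_j}\le3^d\Pi_n$, summing over $k$ yields
$\int|h-g|^2\,\Pi_{n_j}(dh)\to0$. This again contradicts
(\ref{eq:Escape}).
\end{proof}

\section{Auxiliary lemmas}
\label{sec:Lemmas}

\subsection{A dichotomy for measures near a round corner}

\begin{lemma}
\label{lm:Trap}
Let $Q$ have a round corner, let $0<\delta\le1/4$, and define $U_0,U_1$ by
(\ref{eq:U}). Let $\mu$ be any measure on $Q$ and $\mcN$ an infinite set of
positive integers. Then there are $i\in\{0,1\}$, a point
$g=i\delta v(t)\in\partial Q$ and an infinite set $\mcN_\mu\subseteq\mcN$
with the following property.

For each $N\in\mcN_\mu$ there is a list of at most $N/4$ positive binary
items such that, with $\msP_g$-probability tending to $1$ as $N\to\infty$,
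the likelihood $L$ of some initial segment of the list satisfies
\begin{equation}
\label{eq:Trap}
\int_{U_i}L\,d\mu\le(\log N)^{-\gamma}\int_{U_{1-i}}L\,d\mu .
\end{equation}
If $i=1$, the initial segment is the whole list.
\end{lemma}

\begin{proof}
Divide $x,y,z$ by $\delta$, keeping their names. Then $|y-i|<1/4$ on $U_i$.
Put
\[
x_t=x-2tz+t^2y,\qquad z_t=z-ty .
\]
Both functions vanish at $0$ and at $\delta v(t)$. Since $x_t$ is nonzero
and is nonnegative on $Q$, these are boundary points. We have
\begin{equation}
\label{eq:Shift}
x_{t+s}=x_t-2sz_t+s^2y,\qquad z_{t+s}=z_t-sy .
\end{equation}
As $x_{t+s}\ge0$ on $Q$ for all real $s$,
\begin{equation}
\label{eq:Cone}
y\ge0,\qquad z_t^2\le x_ty\qquad\text{on }Q .
\end{equation}

Throughout the proof $N\in\mcN$ is large, and
\[
\Lambda=\log\log N,\qquad b=\sqrt{2\gamma\Lambda},\qquad
m=\lfloor\sqrt N\rfloor .
\]

\medskip
\emph{Blocks.}
Let $f$ be affine, with $f(g)=0$ and $|f|\le N^{1/20}$ on $Q$. The
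\emph{block of $f$} consists of $m$ items with outcomes $\pm1$ and
probabilities $\frac12(1\pm f/\sqrt m)$. These items are positive, and
under $\msP_g$ their outcomes are fair signs. Let $Z$ be the sum of the
outcomes divided by $\sqrt m$. Since
$|\log(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$, the log-likelihood of the
block, normalized to vanish at $g$, equals
\begin{equation}
\label{eq:Block}
Zf-\tfrac12f^2+O(N^{-1/10})
\end{equation}
uniformly over $Q$ and over all outcomes. Each list will consist of at most
$\log N$ blocks. Its length is then at most $N/4$, and the errors in
(\ref{eq:Block}) add up to at most $1$.

\medskip
\emph{The two cases.}
For $a>0$ and $u\ge0$ define
\[
G_i(t,a,u)=\int_{U_i}\exp\big(uax_t-\tfrac12a^2x_t^2\big)\,d\mu .
\]
This is continuous in $t$ and nondecreasing in $u$. Call $t\in[0,1]$
\emph{$N$-stable} if
\begin{equation}
\label{eq:Stable}
G_{1-i}(t,a,2b)\le e^{9b^2}G_i(t,a,b)
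\qquad\text{for $i=0,1$ and all }0<a\le N^{1/30}.
\end{equation}
The set of $N$-stable points is closed.

\medskip
\emph{Case 1: some $t$ fails to be $N$-stable for infinitely many
$N\in\mcN$.}
Then there are a fixed $i$ and an infinite set $\mcN_\mu$ such that, for
each $N\in\mcN_\mu$, (\ref{eq:Stable}) fails for this $i$ and some $a$.
Let $g=i\delta v(t)$. Put $w=y$ if $i=0$, and $w=1-y$ if $i=1$. Then
$w(g)=0$, $|w|<1/4$ on $U_i$, and $3/4<w<5/4$ on $U_{1-i}$.

The list is the single block of $f=ax_t-3bw$. With $u=3bw+Z$,
\[
Zf-\tfrac12f^2=\tfrac12Z^2+uax_t-\tfrac12a^2x_t^2-\tfrac12u^2 .
\]
With probability tending to $1$ we have $|Z|\le b/4$. Then $u\le b$ on
$U_i$, and $2b\le u\le4b$ on $U_{1-i}$. Since $x_t\ge0$,
\begin{align*}
\int_{U_i}L\,d\mu&\le e^{Z^2/2+1}\,G_i(t,a,b),\\
\int_{U_{1-i}}L\,d\mu&\ge e^{Z^2/2-1-8b^2}\,G_{1-i}(t,a,2b).
\end{align*}
Because (\ref{eq:Stable}) fails, the ratio of the two integrals is at most
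$e^{2-b^2}=e^2(\log N)^{-2\gamma}$. This proves (\ref{eq:Trap}).

\medskip
\emph{Case 2: every $t$ is $N$-stable for all large $N\in\mcN$.}
By Baire's theorem there are an interval $[t,t+\eta]\subseteq[0,1]$ with
$\eta>0$ and a number $N_0$ such that all points of the interval are
$N$-stable for all $N\in\mcN$, $N\ge N_0$.

We first derive a doubling inequality. Let $t'$ be in this interval and
$0<a\le N^{1/30}$, and write $G_i(u)=G_i(t',a,u)$. By (\ref{eq:Stable}),
\[
G_0(0)\le G_0(b)\le G_0(2b)\le e^{9b^2}G_1(b),\qquad
G_1(2b)\le e^{9b^2}G_0(b)\le e^{18b^2}G_1(b).
\]
So the set $\{ax_{t'}>19b\}$ contributes at most
$e^{-19b^2}G_1(2b)\le\frac12G_1(b)$ to the integral $G_1(b)$. The
integrand of $G_1(b)$ never exceeds $e^{b^2/2}$. Therefore, for large $N$,
\begin{equation}
\label{eq:Doubling}
\int_{U_0}\exp\big(-\tfrac12a^2x_{t'}^2\big)\,d\mu
\le e^{10b^2}\mu\big(U_1\cap\{ax_{t'}\le19b\}\big).
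\end{equation}

Now take $i=0$ and $g=0$. Put
\[
A=\Lambda/2,\qquad k_N=\lfloor(\log N)^{3/4}\rfloor,\qquad
s_k=\Lambda^{-k}.
\]
For $k=1,\dots,k_N$ in turn, the list contains the block of
$\sqrt A\,x_t/s_k^2$ and the block of $\sqrt A\,z_t/s_k$. These functions
are admissible, because $s_k^{-2}=N^{o(1)}$ uniformly in $k\le k_N$.
Let $Z_k$ and $Z_k'$ be the normalized sums of the two blocks.

By Hoeffding's inequality, all $|Z_k|$ and $|Z'_k|$ are at most $2\sqrt A$
outside an event of probability at most $4k_N/\log N\to0$. By the
Berry--Esseen theorem, each of the independent events
\[
\big\{Z_k,Z_k'\in[\sqrt A,\sqrt A+1]\big\},\qquad k\le k_N,
\]
has probability $e^{-A+O(\sqrt A)}=(\log N)^{-1/2+o(1)}$. So with
probability tending to $1$ the bounds on $|Z_k|,|Z'_k|$ hold and one of
these events occurs. Fix such a $k$, and let $L$ be the likelihood of the
first $2k$ blocks. Write
\[
s=s_k,\qquad\xi=x_t/s^2,\qquad\zeta=z_t/s,\qquad
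D=(\xi-1)^2+(\zeta-1)^2 .
\]
The blocks with index $j\le k$ belong to the functions
$\sqrt A\,\Lambda^{-2(k-j)}\xi$ and $\sqrt A\,\Lambda^{-(k-j)}\zeta$.
Summing (\ref{eq:Block}), we find that $A^{-1}\log L$ equals
$\xi+\zeta-\frac12(\xi^2+\zeta^2)$, up to an error $o(1)$ in each of the
four coefficients and an additive error $o(1)$. Thus, uniformly on $Q$,
\begin{equation}
\label{eq:Quadratic}
\log L=A-\tfrac12A\big(D+o(1)(1+D)\big).
\end{equation}

We compare $U_0$ with the part of $U_1$ that is close to the generator
$t'=t+s$. For large $N$ we have $s\le1/\Lambda\le\eta$. By
(\ref{eq:Shift}),
\[
\xi':=x_{t'}/s^2=\xi-2\zeta+y,\qquad\zeta':=z_{t'}/s=\zeta-y .
\]
Set $a=\sqrt A/(10s^2)$. Then $a\le N^{1/30}$ and
$a^2x_{t'}^2=A\xi'^2/100$.

On $U_0$ we have $y<1/4$, so (\ref{eq:Cone}) gives
$\zeta\le\sqrt\xi/2\le(\xi+1)/4$. Hence $(\xi-1)-4(\zeta-1)\ge2$, and
$D\ge4/17$ by the Cauchy--Schwarz inequality. Also
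\[
0\le\xi'=(\xi-1)-2(\zeta-1)+y-1\le\sqrt{5D},
\]
so that $\xi'^2/100\le D/20$. Since $\frac{19}{20}\cdot\frac4{17}>0.22$,
it follows that $D+o(1)(1+D)\ge0.22+\xi'^2/100$ on $U_0$ for large $N$.
By (\ref{eq:Quadratic}),
\begin{equation}
\label{eq:Numerator}
\int_{U_0}L\,d\mu
\le e^{0.89A}\int_{U_0}\exp\big(-\tfrac12a^2x_{t'}^2\big)\,d\mu .
\end{equation}

On $U_1\cap\{ax_{t'}\le19b\}$ we have
$\xi'\le190b/\sqrt A=380\sqrt\gamma=3.8\cdot10^{-5}$. As $y<5/4$ there,
(\ref{eq:Cone}) gives $|\zeta'|\le0.007$. So both
\[
\zeta-1=(y-1)+\zeta'\qquad\text{and}\qquad\xi-1=(y-1)+2\zeta'+\xi'
\]
are less than $0.27$ in absolute value, and $D<0.15$. By
(\ref{eq:Quadratic}),
\begin{equation}
\label{eq:Denominator}
\int_{U_1}L\,d\mu\ge e^{0.92A}\mu\big(U_1\cap\{ax_{t'}\le19b\}\big).
\end{equation}
Inequalities (\ref{eq:Doubling}), (\ref{eq:Numerator}) and
(\ref{eq:Denominator}) give (\ref{eq:Trap}), because
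\[
e^{-0.03A+10b^2}=(\log N)^{-0.015+20\gamma}\le(\log N)^{-\gamma}.
\qedhere
\]
\end{proof}

\subsection{An iterated logarithm bound in every rank}

The first assertion of the next lemma belongs to a familiar class of bounds
for Bayes estimators \citep{LeCam,Birge}. The main theorem uses the second.
No lower bound on the probabilities $\beta_{jl}$ is assumed.

\begin{lemma}
\label{lm:LIL}
Let $\mu$ be uniform on a body $Q\subset\mbR^d$. In every model over $Q$
and for every $g\in Q$,
\begin{equation}
\label{eq:InProb}
\msP_g\big(H_n(g,e_n)>r\big)\le2e^{-r/20}
\end{equation}
for all $n$ and all integers $r\ge r_0(d)$. Moreover, $\msP_g$-almost
surely $H_n(g,e_n)\le\lceil60\log\log n\rceil$ for all large $n$.
\end{lemma}

\begin{proof}
For $u\in Q$ write $u'=(g+u)/2$. By (\ref{eq:Hell}),
\[
M_n^+(u)=\exp\big(\tfrac12\ell_n(u)+\tfrac12H_n(g,u)\big),\qquad
M_n^-(u)=\exp\big(-\ell_n(u')-H_n(g,u)\big)
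\]
are nonnegative supermartingales that start at $1$. For an integer $r\ge1$
let $S_{n,r}=\{u\in Q\mid H_n(g,u)\le r\}$. These sets are convex and
decrease with $n$. Since $H_n\le2n$, convexity shows that $S_{n,r}$
contains $g+(Q-g)/(2n)$. Hence
\begin{equation}
\label{eq:Volume}
\vol S_{n,r}\ge(2n)^{-d}\vol Q .
\end{equation}
Let $I_{n,r}$ be the average of $M_n^++M_n^-$ over $S_{n,r}$. We claim
that, for $r\ge r_0(d)$,
\begin{equation}
\label{eq:Claim}
I_{n,r}\le e^{r/20}\quad\Longrightarrow\quad H_n(g,e_n)\le r .
\end{equation}

Assume that $I_{n,r}\le e^{r/20}$ and $H_n(g,e_n)>r$. By
(\ref{eq:NearMax}) and concavity, the segment $[g,e_n]$ contains a point
$h^*$ with $H_n(g,h^*)=r$ and $\ell_n(h^*)\ge-d$. The map
\[
u\mapsto h(u)=\tfrac{15}{16}h^*+\tfrac1{16}u'
\]
is a homothety of ratio $1/32$, and it maps $S_{n,r}$ into itself.
For $u\in S_{n,r}$, convexity and the triangle inequality for $\sqrt{H_n}$
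give $H_n(h^*,h(u))\le\frac1{16}H_n(h^*,u')\le r/4$. Therefore
$H_n(g,h(u))\ge r/4$.

Jensen's inequality applied to $M_n^-$ shows that the average of
$\ell_n(u')$ over $S_{n,r}$ is at least $-21r/20$. Also
$\ell_n(h(u))\ge-d+\ell_n(u')/16$. Jensen's inequality applied to
$M_n^+(h(u))$ now gives
\[
I_{n,r}\ge32^{-d}\exp\Big(\frac12\Big(-d-\frac{21r}{320}+\frac r4\Big)\Big)
=32^{-d}e^{-d/2}e^{59r/640}.
\]
Since $59/640>1/20$, this is a contradiction for $r\ge r_0(d)$. The claim
is proved, and Markov's inequality yields (\ref{eq:InProb}).

For $r\ge1$ and $i\ge0$, consider the sets $S_{n,r}$ with
$2^{-i-1}<\vol S_{n,r}/\vol Q\le2^{-i}$. If there are any, let $S^{r,i}$
be the largest. The sum over these pairs $(r,i)$,
\[
W_n=\sum_{r,i}\frac1{r^2(i+1)^2\vol S^{r,i}}
\int_{S^{r,i}}\big(M_n^+(u)+M_n^-(u)\big)\,du,
\]
is a nonnegative supermartingale with finite initial value. So
$W=\sup_nW_n$ is almost surely finite. Each $S_{n,r}$ lies in a set
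$S^{r,i}$ of at most twice its volume, and $i\le d\log_2(2n)$ by
(\ref{eq:Volume}). Thus
\[
I_{n,r}\le2Wr^2\big(1+d\log_2(2n)\big)^2 .
\]
For $r=\lceil60\log\log n\rceil$ and large $n$ the right side is less than
$(\log n)^3\le e^{r/20}$, and (\ref{eq:Claim}) applies.
\end{proof}

\subsection{Rank at most three}

In this subsection $C$ denotes absolute constants. We begin with a maximal
inequality of a standard type \citep[cf.][]{Pollard}.

\begin{lemma}
\label{lm:Maximal}
Let $f_1,\dots,f_N$ be independent random continuous functions on a compact
interval. Suppose that each is monotone, in a direction that may be random.
Suppose also that $F_j=\sup_s|f_j(s)|\le2$ and $\sum_j\Expec F_j^2\le V$,
where $V\ge1$. Then, for $u>0$,
\[
\msP\Big(\max_{n\le N}\sup_s
\Big|\sum_{j\le n}(f_j(s)-\Expec f_j(s))\Big|>u\Big)\le CV^2/u^4 .
\]
\end{lemma}

\begin{proof}
Apply (\ref{eq:Symm}) and condition on the functions. By symmetry of the
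signs we may assume that all of them are nondecreasing. Put
$S=\sum_jF_j^2$ and $\tau(s)=2\sum_jF_jf_j(s)\in[-2S,2S]$. Then
\[
\sum_j(f_j(s)-f_j(s'))^2\le|\tau(s)-\tau(s')| .
\]
So the set of vectors $(f_j(s))_j$ can be covered by at most $1+4/\theta^2$
sets of diameter at most $\theta\sqrt S$. By (\ref{eq:Dudley}), the
conditional fourth moment is at most $CS^2$. Finally
$\Expec S^2\le V^2+4V$, and Markov's inequality completes the proof.
\end{proof}

\begin{lemma}
\label{lm:Planar}
If $d\le2$, the uniform measure is everywhere consistent in every
orthogonal model.
\end{lemma}

\begin{proof}
We regard $Q$ as a subset of the plane. Fix $g\in Q$ and $\delta>0$. Let
$F$ be the set of $h\in Q$ such that $|h-g|\ge\delta$ and $h-g$ lies in a
given closed quadrant. By (\ref{eq:NearMax}) it is enough to show, when
$F\ne\varnothing$, that
\begin{equation}
\label{eq:Gap}
\max_Q\ell_n-\max_F\ell_n\to\infty\qquad\msP_g\text{-almost surely.}
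\end{equation}

\medskip
\emph{Reduction to a segment.}
Among the rays from $g$ that meet $F$ there are two extreme ones, which
may coincide. Let $g_0$ and $g_1$ be their points at distance $\delta/2$
from $g$, and put $g_s=(1-s)g_0+sg_1$ for $0\le s\le1$. Then $g_s\ne g$ and
$g+2(g_s-g)\in Q$. Every $h\in F$ has the form $g+\tau(g_{s'}-g)$ with
$\tau\ge2$ and $s'\in[0,1]$. Define
\[
R_n(s,s')=\langle\nabla\ell_n(g_s),g_{s'}-g\rangle
=\sum_{j\le n}
\frac{\beta_{jX_j}(g_{s'})-\beta_{jX_j}(g)}{\beta_{jX_j}(g_s)} .
\]
Let $s_n$ maximize $\ell_n(g_s)$ over $[0,1]$. Then
\begin{equation}
\label{eq:FirstOrder}
R_n(s_n,s')\le R_n(s_n,s_n)\qquad\text{for all }s'\in[0,1].
\end{equation}
By concavity, $\ell_n(h)\le\ell_n(g_{s_n})+(\tau-1)R_n(s_n,s_n)$ for $h$ as
above. So (\ref{eq:Gap}) will follow from $R_n(s_n,s_n)\to-\infty$.

Write $\Sm n$ for a sum over all pairs $(j,l)$ with $j\le n$. Suppressing
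these indices, put $p=\beta_{jl}(g)$ and $q_s=\beta_{jl}(g_s)$. Since
$g+2(g_s-g)\in Q$, we have $q_s\ge p/2$, and hence $|q_s-p|\le q_s$. Let
\[
\chi_n(s)=\Sm n\frac{(q_s-p)^2}{q_s},\qquad
\bar R_n(s,s')=\Expec_gR_n(s,s').
\]
Direct computation, using $\sum_l(q_s-p)=0$ and $p\le2q_s$, gives
\begin{equation}
\label{eq:Chi}
\bar R_n(s,s)=-\chi_n(s),\qquad
H_n(g,g_s)\le\chi_n(s)\le6H_n(g,g_s).
\end{equation}
The functions $\chi_n$ are continuous and increase to infinity. By
compactness, $\min_s\chi_n(s)\to\infty$.

For $r=1,2,4,\dots$, let \emph{epoch $r$} be the finite set of $n$ with
$r\le\min_s\chi_n(s)<2r$. We shall prove that
\begin{equation}
\label{eq:Epoch}
\msP_g\big(R_n(s_n,s_n)>-r/4\text{ for some $n$ in epoch }r\big)\le C/r^2 .
\end{equation}
The Borel--Cantelli lemma then finishes the proof.

\medskip
\emph{A reference direction.}
Fix a nonempty epoch $r$. Let $N$ be its last element and let $\sigma$
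minimize $\chi_N$. Then $r\le\chi_n(\sigma)<2r$ throughout the epoch.
Put $J=[\sigma/2,(1+\sigma)/2]$. Each $s\in J$ is the midpoint of $\sigma$
and a point of $[0,1]$. Hence $q_s\ge q_\sigma/2$ for $s\in J$. Since
$R_n(s,s')$ is affine in $s'$, (\ref{eq:FirstOrder}) also gives
\begin{equation}
\label{eq:Swap}
R_n(s_n,s_n)=R_n(s_n,\sigma)\qquad\text{if }s_n\in J .
\end{equation}

On $J$, the summands of $R_n(s,\sigma)$ are monotone in $s$ and are bounded
in absolute value by $2|q_\sigma-p|/q_\sigma\le2$. The expected squares of
these bounds, for $j\le N$, add up to at most $8\chi_N(\sigma)\le16r$.
By lemma \ref{lm:Maximal}, outside an event of probability at most $C/r^2$,
\begin{equation}
\label{eq:Noise1}
|R_n(s,\sigma)-\bar R_n(s,\sigma)|\le r/4
\qquad\text{for all }n\le N,\ s\in J .
\end{equation}

To estimate the mean, define for each $(j,l)$ and $x\ge0$
\[
\alpha=\frac{|q_\sigma-p|}{\sqrt{q_\sigma}},\qquad
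\varphi(x)=\frac{x|q_1-q_0|}{\sqrt{q_\sigma+x|q_1-q_0|}},
\]
with $0/0=0$. Then $\Sm N\alpha^2<2r$. The function $\varphi$ is
nondecreasing, and
\begin{equation}
\label{eq:Phi}
\varphi(2x)\le2\varphi(x),\qquad
\varphi(\theta x)\le\sqrt\theta\,\varphi(x)\quad(0\le\theta\le1).
\end{equation}
The number $q_\sigma+|q_s-q_\sigma|$ lies between $\max(q_s,q_\sigma)$ and
twice this maximum. Consequently
\begin{equation}
\label{eq:PhiHell}
\tfrac12H_n(g_\sigma,g_s)\le\Sm n\varphi(|s-\sigma|)^2
\le4H_n(g_\sigma,g_s).
\end{equation}
For $s\in J$ we have $q_\sigma+|q_s-q_\sigma|\le3q_s$ and
$p\le2\sqrt{q_sq_\sigma}$. Therefore
\begin{equation}
\label{eq:Cross}
\bar R_n(s,\sigma)+\chi_n(\sigma)
=\Sm n\frac{p(q_\sigma-p)(q_\sigma-q_s)}{q_sq_\sigma}
\le4\Sm n\alpha\,\varphi(|s-\sigma|).
\end{equation}
We show next that the right side can be large at only a few scales of
$|s-\sigma|$.

\medskip
\emph{Critical scales.}
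Fix $V\in\{r,2r,4r,\dots\}$. For $k\ge1$ let $n_k=n_k(V)$ be the largest
$n\in\{0,\dots,N\}$ with $\Sm n\varphi(2^{-k})^2\le32V$. Let $\psi_k$ be
the vector $\varphi(2^{-k})$ with its entries for $j>n_k$ replaced by zero.
Call $k$ \emph{critical for $V$} if
\begin{itemize}
\item[(i)] $2^{-k}<|s-\sigma|\le2^{1-k}$ for some $s\in[0,1]\setminus J$,
or
\item[(ii)] $\Sm N\alpha\psi_k>r/16$.
\end{itemize}
At most four values of $k$ satisfy (i), since for $s\notin J$ the distance
$|s-\sigma|$ lies in $(\sigma/2,\sigma]$ or in $((1-\sigma)/2,1-\sigma]$.

For $k\le k'$, (\ref{eq:Phi}) gives
$\Sm N\psi_k\psi_{k'}\le32V\cdot2^{-(k'-k)/2}$. Suppose that $M$ values of
$k$ satisfy (ii). Apply the Cauchy--Schwarz inequality to $\alpha$ and the
sum of the corresponding vectors $\psi_k$. Since
$\sum_{m\in\mathbb Z}2^{-|m|/2}<6$, we obtain
\[
(Mr/16)^2\le2r\cdot32V\cdot6M .
\]
So at most $CV/r$ values of $k$ are critical for $V$.

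Let $I_k=\{s\in[0,1]\mid|s-\sigma|\le2^{1-k}\}$. For $s\in I_k$,
(\ref{eq:Phi}) and (\ref{eq:PhiHell}) give
$H_{n_k}(g_\sigma,g_s)\le256V$. By (\ref{eq:Chi}) and the triangle
inequality, $\chi_{n_k}(s)\le CV$. The summands $1-p/q_s$ of $R_n(s,s)$ are
monotone in $s$ and at most $1$ in absolute value. At either endpoint of
$I_k$ their expected squares, for $j\le n_k$, add up to at most
$2\chi_{n_k}(s)\le CV$. By lemma \ref{lm:Maximal}, outside an event of
probability at most $C/V^2$,
\begin{equation}
\label{eq:Noise2}
|R_n(s,s)+\chi_n(s)|\le V/2\qquad\text{for all }n\le n_k,\ s\in I_k .
\end{equation}
Summed over all $V$ and all $k$ critical for $V$, the exceptional
probabilities total at most $\sum_VC/(rV)\le C/r^2$.

\medskip
\emph{Proof of (\ref{eq:Epoch}).}
Assume (\ref{eq:Noise1}), and assume (\ref{eq:Noise2}) for all critical
pairs. Let $n$ be in the epoch and $s=s_n$. If $s=\sigma$, then
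$R_n(s,s)\le-3r/4$ by (\ref{eq:Chi}) and (\ref{eq:Noise1}).

Otherwise choose $V$ and $k$ with $V\le\chi_n(s)<2V$ and
$2^{-k}<|s-\sigma|\le2^{1-k}$. We have
$H_n(g_\sigma,g_s)\le2\chi_n(\sigma)+2\chi_n(s)\le8V$, so $n\le n_k(V)$ by
(\ref{eq:PhiHell}). If $k$ is critical for $V$, then (\ref{eq:Noise2})
gives $R_n(s,s)\le-V/2\le-r/2$.

If $k$ is not critical, then $s\in J$. By (\ref{eq:Phi}) and
(\ref{eq:Cross}),
\[
\bar R_n(s,\sigma)\le-r+8\Sm N\alpha\psi_k\le-r/2 .
\]
Now (\ref{eq:Swap}) and (\ref{eq:Noise1}) give $R_n(s,s)\le-r/4$.
\end{proof}

\section{Discussion}

\subsection{Separation and estimation}
\label{subsec:AllOrAlmostAll}

The failure in theorem \ref{th:Example} does not come from a lack of
information. Take any orthogonal model and the uniform measure. By
compactness there are times $n_1<n_2<\dots$ such that $H_{n_k}(g',g'')>k$
whenever $|g'-g''|\ge1/k$. By (\ref{eq:InProb}) and the Borel--Cantelli
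lemma, the disjoint Borel sets $A_g=\{e_{n_k}\to g\}$ satisfy
$\msP_g(A_g)=1$ for all $g\in Q$. We do not regard this separation
statement as new; compare the minimax argument for compact families in
\citet[Theorem 3.2]{LPP}.

So, with the uniform measure, $e_n$ converges at every point in
probability, and almost surely along a subsequence fixed in advance. At the
exceptional point of theorem \ref{th:Example} the full sequence therefore
has, almost surely, no limit at all.

\subsection{The order of quantifiers}

The model in theorem \ref{th:Example} depends on the measure, or on the
countable family of measures. We do not claim that one model defeats all
measures simultaneously. The theorem says that no condition on $\mu$ alone,
such as full support, smoothness, added mass on the boundary or rapid decay
near it, removes the exceptional set from the theorem of \citet{KYA} on a
body with a round corner. The exceptional point has $\mu$-measure zero, in
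agreement with their result.

\subsection{The role of the boundary}

In case 2 of lemma \ref{lm:Trap} all the items are constant along one
generator, so their answers have the same distribution at all points of it.
The posterior nevertheless moves along that generator. The reason is the
constraint $z_t^2\le x_ty$: it makes certain rare values of the statistics
for $x_t$ and $z_t$ look like evidence for a larger $y$. This requires a
curved family of boundary segments, which first becomes possible in
dimension three. We have not classified the individual bodies of dimension
at least three that carry a measure everywhere consistent in all orthogonal
models. In particular, theorem \ref{th:Example} does not apply to polytopes
or to strictly convex bodies.

\end{document}
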